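\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\NC}{\mathbf{NC}}
\newcommand{\paraNC}{\textup{\textbf{para-NC}}}
\newcommand{\problem}[1]{\textup{\textsc{#1}}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\hull}{hull}
\renewcommand{\emptyset}{\varnothing}

\title{An elementary proof that $k$-core parameterized by treewidth is in
\texorpdfstring{$\paraNC^{2+\epsilon}$}{para-NC(2+epsilon)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An elementary proof for $k$-core parameterized by treewidth}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The $k$-core of a graph is what remains after vertices of degree less than~$k$
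have been deleted for as long as possible. Couto and Fernandes showed that
membership in the $k$-core, parameterized by treewidth, is in
$\paraNC^{2+\epsilon}$ for every $\epsilon>0$. Their proof applies a parallel
version of Courcelle's theorem. We give a direct proof that uses no logic or
automata and never computes a tree decomposition: its only graph subroutines are
spanning forests and augmenting paths. For $n$-vertex graphs of treewidth at
most~$t$, it yields circuits of size $2^{\Oh(t)}n^{\Oh(1)}$ and depth
$2^{\Oh(t)}\lg^2 n$. As a consequence, the bound for chordal graphs
parameterized by~$k$ improves from $\paraNC^3$ to $\paraNC^{2+\epsilon}$. With a
known clique tree algorithm, we also obtain an $\NC^3$ algorithm for chordal
graphs when $k=\Oh(\lg n)$.

\keywords{core decomposition \and parameterized complexity \and parallel
algorithms \and treewidth \and important separators}
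\end{abstract}

\section{Introduction}

The \emph{$k$-core} of a graph is the union of all its subgraphs of minimum
degree at least~$k$. It is found by \emph{peeling}: while some vertex has fewer
than~$k$ remaining neighbors, delete it. Each deletion may have to wait for the
previous one, and indeed Anderson and Mayr~\cite{AM} proved that the problem is
$\mathbf{P}$-complete for every fixed $k\geq 3$.

Couto and Fernandes~\cite{CF} recently showed that small treewidth removes this
obstacle: with treewidth as the parameter, the problem is in
$\paraNC^{2+\epsilon}$. They define the $k$-core in monadic second-order logic
and apply the meta-theorem of Bannach and Tantau~\cite{BT}. The deduction is
short, but the complete argument is not. The meta-theorem rests on a parallel
form of Bodlaender's tree decomposition algorithm~\cite{Bod,BH}, on the
translation of formulas into tree automata~\cite{Cou}, and on the parallel
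evaluation of these automata.

The more elementary parallel algorithms for tree decompositions, such as that of
Lagergren~\cite{Lag}, do not directly give this bound. They split an $n$-vertex
graph recursively, and each of the $\lg n$ levels must wait for connectivity
computations at the level above. With the known $\NC^2$ circuits for
connectivity, this leads to depth $\lg^3 n$.

\subsection{Contributions}

We prove the theorem of Couto and Fernandes from first principles
(Theorem~\ref{thm:main}). We assume only the max-flow min-cut theorem, with its
augmenting path algorithm, and textbook circuits for counting and shortest
paths. The proof has three steps.

\begin{enumerate}
\item Counting descendants in spanning forests arranges the vertices in
$\Oh(\lg n)$ layers.
\item For each initial segment of the layers, we list the connected sets inside
it that have few neighbors and cannot grow without gaining more. The lists do
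not depend on each other, so they are all computed at once.
\item Each listed set is peeled, in a number of rounds that depends only on the
treewidth, by looking up the results for the previous list.
\end{enumerate}

The listed sets overlap and do not form a decomposition. This is harmless,
because deleting a vertex twice is the same as deleting it once. A tree
decomposition appears only in the analysis, to bound the number of rounds.

Two improvements for chordal graphs follow; see Table~\ref{tab:summary}. The
second settles the range $k=\Oh(\lg n)$ of a question in~\cite{CF}, which asks
about chordal graphs with unbounded~$k$. We do not revisit the space bounds,
processor counts, or lower bounds of that paper.

\begin{table}[h]
\centering
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||c|c|}
\hline
Problem & Couto and Fernandes & This paper\\ \hline
\problem{$\p_{\tw}$-$k$-core} & $\paraNC^{2+\epsilon}$
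  & $\paraNC^{2+\epsilon}$ (Thm.~\ref{thm:main})\\
\problem{$\p_k$-C-$k$-core} & $\paraNC^{3}$
  & $\paraNC^{2+\epsilon}$ (Cor.~\ref{cor:chordal})\\
\problem{$k$-core}, $k=\Oh(\lg n)$ & $\NC^3$, interval graphs
  & $\NC^3$, chordal graphs (Thm.~\ref{thm:log})\\ \hline
\end{tabular}
\vspace{1mm}
\caption{Upper bounds for $k$-core. The prefix C restricts the input to chordal
graphs, and $\epsilon>0$ is arbitrary.}
\label{tab:summary}
\end{table}

\subsection{Related work}

\paragraph{Parallel peeling.}
Our third step adapts the dynamic program of Couto and
Fernandes~\cite[Section~4]{CF} for a given path decomposition. They tabulate the
outcome for each state of a boundary, and use monotonicity to bound the number
of iterations at a separator. We apply this idea to overlapping sets. The heavy
vertices of Section~\ref{sec:chordal} also come from~\cite{CF}. Earlier, Goles
et al.~\cite{GMRT} gave $\NC$ algorithms for general freezing processes when
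treewidth, degree, and number of states are all bounded.

\paragraph{Important separators.}
The sets in our second step are those cut off by the important separators of
Marx~\cite{Marx}. Lemmas~\ref{lem:hull} and~\ref{lem:list} are the standard
uncrossing and branching arguments for them~\cite{Marx,CLL}; see
also~\cite[Chapter~8]{Book}. We include proofs in the form we need. Korhonen and
Lokshtanov~\cite{KL} use important separators in a sequential algorithm for
treewidth. The closure under lowest common ancestors in Lemma~\ref{lem:cover} is
a standard tool for protrusion decompositions~\cite{FLMS}.

\paragraph{Hitting the sides of small cuts.}
Our first step builds sparse sets that meet every large connected set with few
neighbors. These are relatives of the detection sets of Kleinberg~\cite{Kle} and
the sample sets of Feige and Mahdian~\cite{FM}, which Anand et al.~\cite{ALLS}
study through important separators. Choosing representatives by subtree sizes is
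an idea found in Reed's separator algorithm~\cite{Reed} and in parallel tree
contraction~\cite{GMT}. Our contribution is to combine these tools so that all
scales can be treated independently.

\paragraph{Organization.}
After the definitions in Section~\ref{sec:prelim}, we present the peeling
algorithm in Section~\ref{sec:peel} and complete the main proof in
Section~\ref{sec:tw}. Section~\ref{sec:chordal} treats chordal graphs, and
Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G$ is a simple graph with vertex set~$V$ and $n=|V|\geq2$, and
$[a]=\{1,\dots,a\}$. A set $X\subseteq V$ is \emph{connected} if it is nonempty
and $G[X]$ is connected. We identify components with their vertex sets. Let
$N(X)$ be the set of vertices outside~$X$ with a neighbor in~$X$, and let
$\partial(X)=|N(X)|$. Since $|X\cup N(X)|$ is a coverage function of~$X$, it is
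submodular, and subtracting $|X|$ gives
\begin{equation}\label{eq:sub}
\partial(X\cap Y)+\partial(X\cup Y)\leq\partial(X)+\partial(Y).
\end{equation}

\paragraph{Parallel and parameterized classes.}
Circuits have bounded fan-in and are uniform, that is, constructible in space
logarithmic in their size. The class $\NC^i$ allows polynomial size and depth
$\Oh(\lg^i|x|)$ on input~$x$. For a problem with parameter~$\kappa$, the class
$\paraNC^i$ allows one circuit for each input length and parameter value, of
size $f(\kappa)|x|^{\Oh(1)}$ and depth $\Oh(f(\kappa)+\lg^i|x|)$, for some
computable~$f$.

With polynomial size, counting takes depth $\Oh(\lg n)$, while reachability,
distances, and shortest paths in digraphs take depth $\Oh(\lg^2n)$ by repeated
matrix squaring. The latter depth therefore suffices to find an augmenting path,
or a rooted breadth-first spanning forest together with the number of
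descendants of each vertex.

\paragraph{Peeling and $k$-core.}
It is convenient to give each vertex its own integer threshold $\tau(v)$, which
may be assumed to lie between $0$ and~$n$. For $X,S\subseteq V$, start from
$D=S$ and, while possible, add to~$D$ a vertex $v\in X\setminus D$ with
$|N(v)\setminus D|<\tau(v)$. Call this a \emph{run}, and denote its result by
$P(X,S)$. The condition on~$v$ remains true as $D$ grows. Hence $P(X,S)$ does not
depend on the run: it is contained in every superset of~$S$ to which no vertex
of~$X$ can be added.

For $\tau\equiv k$, the $k$-core is induced by $V\setminus P(V,\emptyset)$. The
problem \problem{$k$-core} asks, for given $G$, $u$, and~$k$, whether $u$ belongs
to it. As in~\cite{CF}, the prefixes $\p_{\tw}$ and $\p_k$ name the parameter,
and C and I restrict the input to chordal and interval graphs.

\paragraph{Tree decompositions.}
A \emph{tree decomposition} of~$G$ is a tree whose nodes carry subsets of~$V$,
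called \emph{bags}, such that each edge lies in a bag and the nodes whose bags
contain any given vertex form a nonempty subtree. The \emph{treewidth} $\tw(G)$
is the least~$t$ for which there is one with all bags of size at most $t+1$.

\section{Peeling along a hierarchy}\label{sec:peel}

Peeling inside a set~$X$ depends on the rest of the graph only through $N(X)$.
If $\partial(X)$ is small, we can tabulate $P(X,S)$ for all $S\subseteq N(X)$.
The following condition lets us obtain such tables quickly from earlier ones.

\begin{definition}\label{def:hier}
Let $w,b\geq1$. A \emph{$w$-hierarchy} is a sequence
$\R_0=\emptyset,\R_1,\dots,\R_L$ of families of sets $X\subseteq V$ with
$\partial(X)\leq w$. It is \emph{$b$-covering} if
\begin{enumerate}
\item[(i)] the sets in $\R_L$ have no neighbors and their union is~$V$; and
\item[(ii)] for each $j\in[L]$ and $X\in\R_j$, there is a set $B$ of at most $b$
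vertices such that every vertex of $X\setminus B$ lies in some $Y\in\R_{j-1}$
with $Y\subseteq X$ and $N(Y)\subseteq B$.
\end{enumerate}
\end{definition}

Algorithm~\ref{alg:peel} does not need to know $B$ or which sets $Y$ are useful.
It applies all the available tables in every round.

\begin{algorithm}[h]
\caption{Peel $G$, given a $w$-hierarchy and an integer $b$.}
\label{alg:peel}
\begin{algorithmic}[1]
\For{$j=1,\dots,L$}
  \ForAll{$X\in\R_j$ and $S\subseteq N(X)$, in parallel,}
    \State $D\gets S$
    \For{$2b+2$ rounds}
      \State $D\gets D\cup\{v\in X: |N(v)\setminus D|<\tau(v)\}\cup
      \displaystyle\bigcup_{\substack{Y\in\R_{j-1}\\ Y\subseteq X}}
      T_{j-1}(Y,D\cap N(Y))$
    \EndFor
    \State $T_j(X,S)\gets D$
  \EndFor
\EndFor
\State \Return $\bigcup_{X\in\R_L}T_L(X,\emptyset)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:peel}
Algorithm~\ref{alg:peel} returns a subset of $P(V,\emptyset)$, and all of it if
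the hierarchy is $b$-covering. If each family is given as a list of at most $R$
sets, the algorithm has circuits of size $bL(2^wRn)^{\Oh(1)}$ and depth
$\Oh(bL\lg(2^wRn))$.
\end{proposition}

\begin{proof}
We show by induction on~$j$ that $T_j(X,S)\subseteq P(X,S)$, with equality if the
hierarchy is $b$-covering. Together with~(i), this gives the first claim. If
$D\subseteq P(X,S)$ and $Y\subseteq X$, then $P(Y,D\cap N(Y))\subseteq P(X,S)$.
So every round preserves $D\subseteq P(X,S)$, which proves the inclusion.

For equality, take $B$ as in~(ii) and group the rounds into $b+1$ consecutive
pairs. Some pair adds no vertex of~$B$. Thus $D$ has three consecutive values
$D_0\subseteq D_1\subseteq D_2$ that agree on~$B$. Fix a run for $P(X,S)$, and
suppose that it adds a vertex outside~$D_1$. Let $v$ be the first one.

Since $S$ and all earlier vertices of the run are in~$D_1$, we have $v\in D_2$,
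and hence $v\notin B$. So $v$ lies in a set~$Y$ as in~(ii). The vertices of
$N(Y)$ that are in~$S$ or precede~$v$ belong to $D_1\cap B\subseteq D_0$, and
$S\cap Y=\emptyset$. Therefore the vertices of~$Y$ in the run, up to and
including~$v$, can be added in the same order starting from $D_0\cap N(Y)$. By
induction, $v\in T_{j-1}(Y,D_0\cap N(Y))\subseteq D_1$, a contradiction.

To implement a round, count the remaining neighbors of each vertex, test for
each of the at most $2^wR$ entries $T_{j-1}(Y,S')$ whether $Y\subseteq X$ and
$S'=D\cap N(Y)$, and take a union. This has depth $\Oh(\lg(2^wRn))$, and
$(2b+2)L$ rounds are performed in sequence.\qed
\end{proof}

\section{Parameterization by treewidth}\label{sec:tw}

Fix $t\geq0$, and let $w=2t+2$ and $L=\lfloor\lg n\rfloor+1$. We construct a
$w$-hierarchy in any graph, and then show that it is $2^{\Oh(t)}$-covering when
$\tw(G)\leq t$. We begin with the layers.

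\begin{lemma}\label{lem:layers}
Circuits of size $wn^{\Oh(1)}$ and depth $\Oh(w\lg^2n)$ compute sets
$\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_L=V$ such that, for
$j\in[L]$, every connected $X\subseteq U_j$ with $\partial(X)\leq w$ satisfies
$|X\setminus U_{j-1}|\leq3w(w+1)$.
\end{lemma}

\begin{proof}
Fix an integer $s\geq1$. In a rooted forest $F\subseteq G$, let
$r(v)\in\{0,\dots,s-1\}$ be the number of descendants of~$v$, including~$v$,
modulo~$s$. The \emph{carry}
\[
c(v)=1+\sum_{u\text{ child of }v}r(u)-r(v)
\]
is a nonnegative multiple of~$s$. Let $M$ be the set of vertices with positive
carry. By induction from the leaves, each $v\notin M$ has at most $r(v)$
descendants in the forest $F-M$. So the components of $F-M$ have fewer than $s$
vertices. Moreover, when we sum the carries over the vertices of~$F$ in a
set~$X$, the term $r(u)$ of a child~$u$ cancels unless $u\in N(X)$. Hence
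\begin{equation}\label{eq:sparse}
s\,|X\cap M|\leq|X|+s\,\partial(X).
\end{equation}

For $i=1,\dots,w+1$, obtain $M_i$ in this way from a forest $F_i$ consisting of
a spanning tree of each component of $G-(M_1\cup\dots\cup M_{i-1})$. Let
$Q_s=M_1\cup\dots\cup M_{w+1}$. We claim that a connected set~$X$ that avoids
$Q_s$ and has $\partial(X)\leq w$ contains at most $ws$ vertices. The $M_i$ are
disjoint, so one of them misses $N(X)$. For this~$i$, the set $X$ lies in one
tree of~$F_i$. If $X$ is the whole tree, it is a component of $F_i-M_i$.
Otherwise, each vertex of~$X$ has a path in that tree, through~$X$, to a vertex
of $N(X)$, and this path avoids~$M_i$. In both cases $X$ is covered by at most $w$
components of $F_i-M_i$, which proves the claim.

Compute $Q_1,Q_2,Q_4,\dots,Q_{2^{L-1}}$ in parallel, and let
$U_j=V\setminus\bigcup_{j\leq i<L}Q_{2^i}$. Then $U_L=V$, and $U_0=\emptyset$
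because $Q_1=V$. A set~$X$ as in the statement has $|X|\leq w2^j$, by the claim
if $j<L$ and trivially if $j=L$. Finally,
$X\setminus U_{j-1}\subseteq Q_{2^{j-1}}$, and by~\eqref{eq:sparse} each of the
$w+1$ parts of $Q_{2^{j-1}}$ contains at most $2w+w$ vertices of~$X$.\qed
\end{proof}

\begin{definition}
A \emph{region} of $U\subseteq V$ is a connected set $X\subseteq U$ with
$\partial(X)\leq w$ such that $\partial(X')>\partial(X)$ for every connected $X'$
with $X\subsetneq X'\subseteq U$.
\end{definition}

Our hierarchy is the following: $\R_j$ is the family of all regions of~$U_j$.

Regions are found by minimum cuts. For a connected $A\subseteq U$, consider the
connected sets $H$ with $A\subseteq H\subseteq U$ that minimize $\partial(H)$,
and let $\hull(A,U)$ be the largest of them. It is a region of~$U$ whenever it
has at most $w$ neighbors.

This is the usual minimum vertex cut farthest from~$A$. Replace each vertex~$v$
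by an arc $v^-v^+$ of capacity one, and each edge $uv$ by arcs $u^+v^-$ and
$v^+u^-$ of infinite capacity. Take the $a^+$ with $a\in A$ as sources and the
$v^+$ with $v\notin U$ as sinks. Each candidate~$H$ gives a cut of capacity
$\partial(H)$, with source side
$\{v^+:v\in H\}\cup\{v^-:v\in H\cup N(H)\}$. Conversely, a finite cut with source
side~$\Sigma$ gives a candidate with at most as many neighbors as its capacity,
namely the component of $G[\{v:v^+\in\Sigma\}]$ containing~$A$. So the hull is
unique, and it comes from the minimum cut with the largest source side, which
consists of the nodes that reach no sink in the residual network of a maximum
flow. With at most $w+1$ augmentations, and thus in depth $\Oh(w\lg^2n)$, we
either find the hull or learn that it has more than $w$ neighbors.

\begin{lemma}\label{lem:hull}
If $X$ is a region of~$U$, $U'\subseteq U$, and $A\subseteq X\cap U'$ is
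connected, then $\hull(A,U')\subseteq X$.
\end{lemma}

\begin{proof}
Let $H=\hull(A,U')$, and let $C$ be the component of $G[H\cap X]$
containing~$A$. Then $\partial(H\cap X)\geq\partial(C)\geq\partial(H)$, so
\eqref{eq:sub} gives $\partial(H\cup X)\leq\partial(X)$. As $H\cup X$ is a
connected subset of~$U$ and $X$ is a region, $H\cup X=X$.\qed
\end{proof}

\begin{lemma}\label{lem:list}
Each vertex lies in at most $4^w$ regions of~$U$. All regions of~$U$ can be
listed by circuits of size $2^{\Oh(w)}n^{\Oh(1)}$ and depth $\Oh(w^2\lg^2n)$.
\end{lemma}

\begin{proof}
For $x\in U$, start with $A=\{x\}$ and $W=\emptyset$, and repeat the following.
Replace $A$ by $\hull(A,U\setminus W)$, and give up if $\partial(A)>w$. If
$N(A)=W$, report $A$ and stop. Otherwise, take the first $z\in N(A)\setminus W$
and branch: add $z$ to~$W$ or, if $z\in U$, add $z$ to~$A$.

Throughout, $W\subseteq N(A)$. From one hull to the next, the first choice
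increases $|W|$ and does not decrease $\partial(A)$. The second increases
$\partial(A)$, since the previous hull was the largest minimizer. As
$1\leq|W|+\partial(A)\leq2w$ whenever we branch, each execution branches at most
$2w$ times, and at most $4^w$ sets are reported.

Given a region $X$ containing~$x$, follow the execution that adds $z$ to~$A$
exactly when $z\in X$. It maintains $W\subseteq N(X)$ and, by
Lemma~\ref{lem:hull}, $A\subseteq X$. It never gives up, because $X$ is a
candidate for each hull. When it stops, $N(A)=W$ misses the connected set~$X$, so
$A=X$.

Run all executions for all~$x$ in parallel, and keep the reported sets that are
regions, that is, those with $\hull(A,U)=A$. Repetitions in the list are
harmless. Each execution computes $\Oh(w)$ hulls.\qed
\end{proof}

The next lemma is the only step that uses treewidth.

\begin{lemma}\label{lem:cover}
If $\tw(G)\leq t$, then $\R_0,\dots,\R_L$ is $b$-covering for
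$b=w^2(3w+4)(1+w4^w)$.
\end{lemma}

\begin{proof}
The regions of $U_L=V$ are the components of~$G$, which gives~(i). For~(ii), let
$X\in\R_j$ and $Z_0=N(X)\cup(X\setminus U_{j-1})$. By Lemma~\ref{lem:layers},
$|Z_0|\leq w(3w+4)$.

Root a tree decomposition with bags of size at most $t+1$. For each vertex
of~$Z_0$, select a node whose bag contains it, and close the selection under
lowest common ancestors. At most $2|Z_0|$ nodes are selected, so the union
$Z\supseteq Z_0$ of their bags has size at most $w|Z_0|$. Each component of the
unselected nodes is adjacent to at most two selected nodes: one above it and one
below it, since it would contain the lowest common ancestor of two below. The
bags that meet a component $C$ of $G-Z$ all lie in one such component. Hence
$N(C)$ is contained in at most two selected bags, and $\partial(C)\leq w$.

Every vertex of $X\setminus Z$ lies in such a component~$C$, and
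$C\subseteq X\cap U_{j-1}$ because $Z_0\subseteq Z$. Then
$Y_C=\hull(C,U_{j-1})$ belongs to $\R_{j-1}$, and $Y_C\subseteq X$ by
Lemma~\ref{lem:hull}. Let $B$ be the union of $Z$ and all these sets $N(Y_C)$.
If $Y_C=C$, then $N(Y_C)\subseteq Z$. Otherwise the connected set $Y_C$
meets~$Z$, and by Lemma~\ref{lem:list} at most $4^w|Z|$ regions of $U_{j-1}$ do
so. Therefore $|B|\leq|Z|(1+w4^w)\leq b$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
For all $n$ and $t$, there is a circuit of size $2^{\Oh(t)}n^{\Oh(1)}$ and depth
$2^{\Oh(t)}\lg^2n$ that, given an $n$-vertex graph~$G$ and thresholds~$\tau$,
returns a subset of $P(V,\emptyset)$, and all of it if $\tw(G)\leq t$. These
circuits are uniform. In particular, \problem{$\p_{\tw}$-$k$-core} is in
$\paraNC^{2+\epsilon}$ for every $\epsilon>0$.
\end{theorem}

\begin{proof}
Compute the sets $U_j$ by Lemma~\ref{lem:layers}, and list the regions of all of
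them in parallel by Lemma~\ref{lem:list}. Then run Algorithm~\ref{alg:peel} with
the value $b=2^{\Oh(t)}$ from Lemma~\ref{lem:cover}.
Proposition~\ref{prop:peel}, with $R=4^wn$, gives correctness and the stated
bounds. The circuit consists of copies of the basic circuits of
Section~\ref{sec:prelim}, wired according to indices of $\Oh(t+\lg n)$ bits, so
it is uniform.

For the last claim, take $t=\tw(G)$ and $\tau\equiv k$, and accept if $u$ is not
returned. The depth is at most $g\lg^2n$ with $g=2^{\Oh(t)}$, and
\[
g\lg^2n\leq g^{1+2/\epsilon}+\lg^{2+\epsilon}n,
\]
as one sees by distinguishing whether $g\leq\lg^\epsilon n$.\qed
\end{proof}

\section{Chordal and interval graphs}\label{sec:chordal}

A graph is \emph{chordal} if all its induced cycles are triangles. This class
contains the interval graphs and is closed under induced subgraphs. We use two
classical facts: a nonempty chordal graph has a vertex whose neighborhood is a
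clique, and it has a \emph{clique tree}, a tree decomposition with at most $n$
nodes whose bags are the maximal cliques. Thus, for $k\geq1$, a chordal graph
without a clique of size $k+1$ has an empty $k$-core and treewidth less than~$k$.
The case $k=0$ is trivial.

Following~\cite{CF}, call a vertex \emph{heavy} if it lies in a clique of size
$k+1$, and let $K$ be the set of heavy vertices. These are never deleted. So
peeling $G$ with threshold~$k$ is the same as peeling $G'=G-K$ with thresholds
$\tau(v)=k-|N_G(v)\cap K|$.

\begin{corollary}\label{cor:chordal}
\problem{$\p_k$-C-$k$-core} and \problem{$\p_k$-I-$k$-core} are in
$\paraNC^{2+\epsilon}$ for every $\epsilon>0$.
\end{corollary}

\begin{proof}
For each $v$ in parallel, apply Theorem~\ref{thm:main} to $G[N(v)\cup\{v\}]$ with
$t=k$ and $\tau\equiv k$. If $v$ is heavy, it is in the $k$-core of this graph,
so it is not returned, whatever the treewidth. Otherwise this graph has no clique
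of size $k+1$, so the circuit is exact and returns every vertex. This
identifies~$K$. Since $\tw(G')<k$, one more application of
Theorem~\ref{thm:main} peels~$G'$.\qed
\end{proof}

For logarithmic~$k$ we need a smaller value of~$b$, which a clique tree provides.
Here we use one further result: a clique tree of a chordal graph can be computed
in $\Oh(\lg^2n)$ time on a CRCW PRAM with polynomially many
processors~\cite{NNS,Klein}, and hence by circuits of polynomial size and depth
$\Oh(\lg^3n)$~\cite[Theorem~2.56]{Vol}.

\begin{theorem}\label{thm:log}
For each constant~$c$, \problem{C-$k$-core} restricted to $k\leq c\lg n$ is in
$\NC^3$.
\end{theorem}

\begin{proof}
Compute a clique tree. The set $K$ is the union of the bags of size greater
than~$k$. Removing it from all bags leaves a tree decomposition $\T$ of~$G'$ with
bags of size at most~$k$.

A \emph{piece} is a subtree of~$\T$ adjacent to at most two outside nodes. Let
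$\T$ be the only piece of level $L=\lfloor\lg n\rfloor+1$. From each piece of
level~$j$, remove a centroid~$q$, that is, a node whose removal leaves components
of at most half the size. If the piece has two outside neighbors, also remove the
node closest to~$q$ on the path between them. This node separates the two
neighbors from each other and, unless it is~$q$, from~$q$. So the remaining
components are pieces, and we give them level $j-1$. Pieces of level~$j$ have
fewer than $2^j$ nodes, and none has level~$0$. Each level is computed from the
previous one in depth $\Oh(\lg^2n)$.

For each piece of level~$j$, put in $\R_j$ the set $X$ of vertices of~$G'$ that
occur only in its bags. The set $N_{G'}(X)$ lies in the bags of the outside
neighbors, so this is a $2k$-hierarchy in~$G'$ with at most $n$ sets per level.
It is $4k$-covering. Indeed, $\R_L=\{V(G')\}$, and for~(ii) we take as $B$ the
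union of the bags of the outside neighbors and of the removed nodes. A vertex of
$X\setminus B$ then occurs only in one of the remaining components, whose set $Y$
satisfies $Y\subseteq X$ and $N_{G'}(Y)\subseteq B$. For $k\leq c\lg n$,
Proposition~\ref{prop:peel} gives polynomial size and depth $\Oh(\lg^3n)$.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Peeling a graph of small treewidth in parallel does not require a tree
decomposition. Overlapping families of sets with few neighbors are enough, and
these can be found independently at each of $\Oh(\lg n)$ scales.

The $\epsilon$ in Theorem~\ref{thm:main} comes only from the factor depending
on~$t$ that multiplies $\lg^2n$. We do not know whether
\problem{$\p_{\tw}$-$k$-core} is in $\paraNC^2$. The question of Couto and
Fernandes also remains open for interval and chordal graphs when $k$ grows faster
than $\lg n$, where our tables no longer have polynomial size.

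\end{document}
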